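# Remainder Terms for the Sudakov–Fernique–Vitale Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

For bounded Gaussian processes that are ordered by pairwise distance and have a common mean bounded above, the comparison of expected suprema is strengthened by a dimension-free remainder. The remainder is optimal up to a constant in its exponent, extends to Vitale's convex comparison, and settles the cases of equality. For mean-zero processes of finite rank, a remainder of power type is obtained, with the best possible power.

## 1 Introduction

Pulling the variables of a Gaussian process apart cannot lower its expected supremum. This note determines how much it must raise it. Throughout, $\{X_i, i\in I\}$ and $\{Y_i, i\in I\}$ are mean-zero Gaussian processes on a finite or denumerable set $I$, with

$$D_{ij}:=E(Y_i-Y_j)^2-E(X_i-X_j)^2\ge 0\qquad (i,j\in I), \tag{1}$$

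and $m=\{m_i\}$ is a family of constants. Vitale (2000) proved that

$$E\sup_i\{X_i+m_i\}\le E\sup_i\{Y_i+m_i\} \tag{2}$$

and, for $k\in I$ and non-decreasing, convex $g:\mathbb R\to\mathbb R$, that

$$Eg\Big(\sup_i\{X_i+m_i\}-X_k\Big)\le Eg\Big(\sup_i\{Y_i+m_i\}-Y_k\Big). \tag{3}$$

The case $m=0$ of (2) is the inequality of Sudakov (1971) and Fernique (1975); see Ledoux and Talagrand (1991) for background.

**We assume from now on that $w:=E\sup_iY_i<\infty$ and $\sup_i m_i<\infty$.** Both conditions are automatic for finite $I$. Put

$$\gamma=\sup_{i,j}D_{ij},\qquad \sigma^2=\sup_{i,j}E(Y_i-Y_j)^2,$$

$$\delta(m)=E\sup_i\{Y_i+m_i\}-E\sup_i\{X_i+m_i\}.$$

Considering two indices at a time shows that $\gamma\le\sigma^2\le2\pi w^2$.

Two earlier results on the deficit $\delta$ are closest to ours. Chatterjee (2005) gave the upper bound $\delta(m)\le\sqrt{\gamma\log|I|}$. In the other direction, Gorbovickis (2013), building on Alexander (1985), used tensegrity theory to show that $\delta(0)>0$ when $I$ is finite and $\gamma>0$. His theorem does not estimate the deficit. Recent extensions concern subgaussian processes (van Handel, 2025) and other functionals (Guédon and Souli, 2026).

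A lower bound is delicate because the pairs with $D_{ij}>0$ may almost never compete for the supremum. Nevertheless there is one that does not involve the size of $I$.

**Theorem 1** *There is a universal constant $C$ with the following property. Suppose that $\gamma>0$, choose $a,b\in I$ with $D_{ab}\ge\gamma/2$, and let*

$$L\ge w+\sup_i m_i-\min\{m_a,m_b\}.$$

*Then*

$$E\sup_i\{X_i+m_i\}+L\exp\Big(-\frac{CL^2\sigma^2}{\gamma^2}\Big)\le E\sup_i\{Y_i+m_i\}. \tag{4}$$

For $m=0$ one may take $L=w$. If $0<\delta(0)<w$, then (4) becomes the stability estimate

$$\sup_{i,j}\big|E(Y_i-Y_j)^2-E(X_i-X_j)^2\big|\le\frac{\sqrt C\,w\sigma}{\sqrt{\log(w/\delta(0))}} .$$

The convex comparison improves in the same way. Below, $g'$ denotes the right derivative.

**Theorem 2** *Under the assumptions of Theorem 1, let $k\in I$, $t\ge m_k$, and $L_t=L+t-m_k$. For every non-decreasing, convex $g:\mathbb R\to\mathbb R$,*

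$$Eg\Big(\sup_i\{X_i+m_i\}-X_k\Big)+g'(t)\,L_t\exp\Big(-\frac{CL_t^2\sigma^2}{\gamma^2}\Big)\le Eg\Big(\sup_i\{Y_i+m_i\}-Y_k\Big). \tag{5}$$

Thus, under our standing assumptions, equality holds in (2) if and only if $D_{ij}=0$ for all $i,j$. The same is true of (3) whenever $g$ is non-constant and the right side is finite.

For mean-zero processes of finite rank, the dependence on $\gamma$ is polynomial. Take $X$ and $Y$ independent, and call the dimension of the linear span of the increments of $X+Y$ their *joint rank*. It is at most $|I|-1$.

**Theorem 3** *If $\gamma>0$ and the joint rank is at most $n$, where $n\ge2$, then*

$$E\sup_iX_i+c_n\,\sigma\Big(\frac{\gamma}{\sigma^2}\Big)^{n-1}\le E\sup_iY_i, \tag{6}$$

*where $c_n>0$ depends only on $n$.*

Section 2 contains the proofs. Section 3 shows that the exponent in (4) has the right order for all $0<\gamma\le\sigma^2\le L^2$, and that the power $n-1$ in (6) cannot be lowered. Section 4 treats the integrated form of Slepian's inequality.

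## 2 Proofs

It suffices to prove Theorems 1 and 3 on finite subsets of $I$ containing a pair $a,b$ with $D_{ab}\ge\gamma/2$, and then to use monotone convergence. In doing so we keep the original numbers $\gamma,\sigma,w,L$, which remain upper bounds for the corresponding quantities on the subset. So, except in the proof of Theorem 2, $I$ is finite.

We take $X$ and $Y$ independent and write $\|\cdot\|$ for the $L^2$ norm. For $x\in\mathbb R^I$, let $\tau(x)$ be the first index, in some fixed ordering, at which $x$ is maximal.

Three standard facts about a mean-zero Gaussian vector $Z$ will be used (Ledoux and Talagrand, 1991; Lifshits, 1995).

* *Sudakov minoration.* If $N$ of the $Z_i$ are at mutual distances at least $r$, then $\log N\le C_0(E\max Z)^2/r^2$, with $C_0$ universal.
* *Concentration.* If $\|Z_i\|\le v$ for all $i$, then $P(\max Z\ge E\max Z+x)\le e^{-x^2/(2v^2)}$ for $x\ge0$.
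* *Cameron–Martin formula.* If $(Z,\xi)$ is jointly Gaussian with mean zero and $v_i=E\xi Z_i$, then $EF(Z+v)=E[F(Z)e^{\xi-\|\xi\|^2/2}]$ for measurable $F\ge0$.

We also use the interpolation in Chatterjee (2005). For $\beta>0$, let $f(x)=\beta^{-1}\log\sum_ie^{\beta x_i}$, which tends uniformly to $\max x$ as $\beta\to\infty$. The derivatives $p_i=\partial_if$ form a probability vector, and

$$\sum_{i,j}\partial_i\partial_jf\;y_iy_j=\frac\beta2\sum_{i,j}p_ip_j(y_i-y_j)^2 . \tag{7}$$

With $Z^s=\sqrt{1-s}\,X+\sqrt s\,Y$, Gaussian integration by parts gives

$$\frac{d}{ds}Ef(Z^s+m)=E\Psi(Z^s+m),\qquad \Psi=\frac\beta4\sum_{i,j}p_ip_jD_{ij}\ge0. \tag{8}$$

The first lemma says that a small deficit forces the two maximizers to have nearly the same law. Studying a maximizer by perturbing the mean is a familiar device; see, for example, Berthet et al. (2020) and, for Wasserstein bounds obtained in this way, arXiv:2012.15678.

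**Lemma 1** *If $|\psi_i-\psi_j|\le\|Y_i-Y_j\|$ for all $i,j$, then*

$$\big(E\psi_{\tau(Y+m)}-E\psi_{\tau(X+m)}\big)^2\le2w\,\delta(m).$$

**Proof** Let $q(x)=Ef(Y+m+x\psi)$ for $x\in\mathbb R$. Evaluate the $p_i$ at $Y+m+x\psi$. By (7) and integration by parts,

$$q''(x)\le\frac\beta2E\sum_{i,j}p_ip_j\|Y_i-Y_j\|^2=E\sum_ip_iY_i\le w .$$

Almost surely, two coordinates of $Y+m$ can tie only if $\|Y_i-Y_j\|=0$, and then $\psi_i=\psi_j$. Hence $q'(0)\to E\psi_{\tau(Y+m)}$ as $\beta\to\infty$, and Taylor's formula yields

$$E\max(Y+m+x\psi)\le E\max(Y+m)+xE\psi_{\tau(Y+m)}+wx^2/2 .$$

On the other hand,

$$E\max(X+m+x\psi)\ge E\max(X+m)+xE\psi_{\tau(X+m)}.$$

Subtracting, and applying (2) to $m+x\psi$, we get

$$0\le\delta(m)+x\big(E\psi_{\tau(Y+m)}-E\psi_{\tau(X+m)}\big)+wx^2/2$$

for all real $x$. The discriminant is therefore non-positive. ∎

We now restrict attention to the middle of the interpolation. Put

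$$U=Z^{1/3},\qquad V=Z^{2/3},\qquad\delta^*(m)=E\max(V+m)-E\max(U+m).$$

The pair $U,V$ satisfies (1), with $D_{ij}/3$ in place of $D_{ij}$. By (8), $E\max U\le E\max V\le w$ and

$$0\le\delta^*(m)\le\delta(m)\le w\quad\text{for every } m. \tag{9}$$

The last inequality holds because $E\max(Y+m)\le w+\max m$ and $E\max(X+m)\ge\max m$.

The next lemma is a Harnack inequality for $\delta^*$, in the spirit of Wang (1997).

**Lemma 2** *Let $v\in\mathbb R^I$. Suppose that for each $s\in[1/3,2/3]$ there is a linear combination $\xi_s$ of the $X_i$ and $Y_i$ with $\|\xi_s\|\le\rho$ and $E\xi_sZ^s_i=v_i$ for all $i$. Then*

$$\delta^*(m+v)^2\le we^{\rho^2}\delta^*(m).$$

**Proof** Apply the Cameron–Martin formula with $\xi_s$, then the Cauchy–Schwarz inequality, and then the Cameron–Martin formula with $2\xi_s$. This gives

$$E\Psi(Z^s+m+v)\le e^{\rho^2/2}\,\big[E\Psi(Z^s+m)\big]^{1/2}\big[E\Psi(Z^s+m+2v)\big]^{1/2}.$$

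Integrate over $[1/3,2/3]$, use Cauchy–Schwarz again, and let $\beta\to\infty$. By (8),

$$\delta^*(m+v)^2\le e^{\rho^2}\delta^*(m)\,\delta^*(m+2v).$$

Now use (9). ∎

**Proof of Theorem 1.** We shall move the mean to a position where a certain set of indices is much more likely to contain the maximizer for $V$ than for $U$. Lemma 1 gives a deficit there, and Lemma 2 carries it back to $m$.

Subtracting $X_b$ and $Y_b$ from the respective processes, we may assume that $X_b=Y_b=0$. Then

$$U_b=V_b=0,\qquad\|V_i\|\le\sigma,\qquad\|V_i\|^2-\|U_i\|^2=D_{ib}/3.$$

Set $R=L\sigma/\gamma$, and note that $R\ge L/\sigma\ge(2\pi)^{-1/2}$.

*Step 1: a first shift.* Let

$$\varphi_i=EY_iY_a-EX_iX_a=\tfrac12(D_{ib}+D_{ab}-D_{ia}),\qquad\kappa=32L/\gamma,\qquad m'=m+\kappa\varphi .$$

We have $\varphi_a=D_{ab}$, $\varphi_b=0$, and $\varphi_i\le\gamma$. In particular,

$$m'_i-m'_b\le33L\qquad(i\in I). \tag{10}$$

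By Markov's inequality, the event $\Omega_0=\{\max V-\min V\le4w\}$ has probability at least $1/2$. On $\Omega_0$, comparing the index $i=\tau(V+m')$ with $a$ gives

$$\kappa(D_{ab}-\varphi_i)\le V_i-V_a+m_i-m_a\le4w+(L-w)\le4L.$$

Hence $\varphi_i\ge D_{ab}-\gamma/8$, and $D_{ib}\ge2\varphi_i-D_{ab}\ge\gamma/4$. With $r^2=\gamma/24$, this says that on $\Omega_0$ the index $\tau(V+m')$ lies in

$$S=\{i:\|V_i\|^2\ge\|U_i\|^2+2r^2\}.$$

*Step 2: localization.* Take a maximal $r$-separated subset of $S$ for the distance $\|V_i-V_j\|$. By Sudakov minoration its cardinality $N$ satisfies $\log N\le C_0L^2/r^2$. For one of its points $j$, the set $A=\{i\in S:\|V_i-V_j\|\le r\}$ satisfies

$$P\big(\Omega_0\cap\{\tau(V+m')\in A\}\big)\ge\frac1{2N}. \tag{11}$$

Define

$$u=\|V_j\|,\qquad\zeta=V_j/u,\qquad\ell_i=E\zeta V_i,\qquad\theta=\frac{r^2}{16u^2},\qquad\varepsilon=\theta u .$$

Since $j\in S$, we have $\sqrt2\,r\le u\le\sigma$ and $\theta\le1/32$.

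Let $i\in A$. Then $|\ell_i-u|\le r$, so $0<\ell_i\le2u$. Also $\|V_i\|^2-\ell_i^2\le r^2$, because the left side is the squared distance from $V_i$ to the line spanned by $V_j$. Therefore $\ell_i^2\ge\|U_i\|^2+r^2$, and

$$\ell_i-\|U_i\|\ge\frac{r^2}{2\ell_i}\ge4\varepsilon .$$

Now put

$$\psi_i=\Big(\varepsilon-\min_{i'\in A}\|V_i-V_{i'}\|\Big)_+,\qquad B=\{i:\psi_i>0\}.$$

The functions $\psi_i$, $\ell_i$, and $\|U_i\|$ of $i$ are all 1-Lipschitz for the distance induced by $V$. So for $i\in B$ we have $\ell_i-\|U_i\|\ge2\varepsilon$ and $|\ell_i-u|\le r+\varepsilon\le3u/4$. It follows that

$$u/4\le\ell_i\le2u,\qquad\|U_i\|\le(1-\theta)\ell_i\qquad(i\in B). \tag{12}$$

*Step 3: a second shift.* Fix a universal $C_1\ge150$ with $C_1^2-149C_1-C_0/16\ge1$, and let

$$\lambda=L/u\ge(2\pi)^{-1/2},\qquad T=C_1\lambda/\theta,\qquad m''=m'-T\ell .$$

On $\Omega_0$ we have $\zeta=(V_j-V_b)/u\le4\lambda$. The Cameron–Martin formula with $\xi=-T\zeta$, together with (11), gives

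$$P(\tau(V+m'')\in A)\ge\alpha:=\frac1{2N}\exp\Big(-\frac{T^2}2-4\lambda T\Big). \tag{13}$$

Next suppose that $\tau(U+m'')=i\in B$. Comparison with the index $b$ and (10) give $U_i\ge T\ell_i-33L$. By (12), $U_i/\ell_i\ge T-132\lambda$. The variables $U_i/\ell_i$, $i\in B$, have norms at most $1-\theta$. Since $\max U\ge U_b=0$, their expected maximum is at most $(4/u)E\max U\le4\lambda$. Concentration and the bound $(1-\theta)^{-2}\ge1+2\theta$ give

$$P(\tau(U+m'')\in B)\le\exp\Big(-\frac{(T-136\lambda)^2}{2(1-\theta)^2}\Big)\le\exp\Big(-\frac{T^2}2-\theta T^2+145\lambda T\Big). \tag{14}$$

Observe that $\log N\le C_0\lambda^2/(16\theta)$ and $\lambda^2/\theta\ge32/(2\pi)>5$. So the ratio of the last expression in (14) to $\alpha$ is at most

$$2\exp\Big(\frac{\lambda^2}\theta\Big[\frac{C_0}{16}+149C_1-C_1^2\Big]\Big)\le2e^{-5}<\frac12 .$$

Because $\varepsilon1_A\le\psi\le\varepsilon1_B$, we conclude that

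$$E\psi_{\tau(V+m'')}-E\psi_{\tau(U+m'')}\ge\varepsilon\alpha/2.$$

Both $\log N$ and $4\lambda T$ are at most $\theta T^2\le T^2/32$, so $\alpha\ge e^{-T^2}/2$. Lemma 1, applied to $U$ and $V$, now yields

$$\delta^*(m'')\ge\frac{\varepsilon^2e^{-2T^2}}{32L}. \tag{15}$$

*Step 4: undoing the shifts.* For $s\in[1/3,2/3]$, let

$$\xi_s=\kappa\Big(\frac{Y_a}{\sqrt s}-\frac{X_a}{\sqrt{1-s}}\Big)-\frac Tu\Big(\frac{X_j}{3\sqrt{1-s}}+\frac{2Y_j}{3\sqrt s}\Big).$$

Then $E\xi_sZ_i^s=\kappa\varphi_i-T\ell_i=m_i''-m_i$. The two expressions in parentheses have squared norms at most $6\sigma^2$ and $2u^2$, respectively. Thus $\|\xi_s\|\le\rho:=96R+2T$. Moreover,

$$T=\frac{384C_1Lu}\gamma\le384C_1R,\qquad\varepsilon=\frac\gamma{384u}\ge\frac L{384R}.$$

By (9), Lemma 2, and (15),

$$\delta(m)\ge\frac{e^{-\rho^2}\delta^*(m'')^2}{L}\ge\frac{L\,e^{-\rho^2-4T^2}}{32^2(384R)^4}.$$

Since $R\ge(2\pi)^{-1/2}$, this is at least $Le^{-CR^2}$ for a universal $C$. ∎

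**Proof of Theorem 2.** Write $M_X=\sup_i\{X_i+m_i\}-X_k$, and define $M_Y$ likewise. Both are at least $m_k$, so the expectations in (5) exist in $(-\infty,\infty]$.

For $s\ge m_k$, let $m^s$ be $m$ with its $k$th entry replaced by $s$. Then

$$s+(M_X-s)_+=\sup_i\{X_i+m_i^s\}-X_k,$$

and similarly for $Y$. Hence $E(M_Y-s)_+=E(M_X-s)_++\delta(m^s)$.

Let $\mu$ be the measure on $[m_k,\infty)$ with $\mu[m_k,s]=g'(s)$. For $x\ge m_k$ we have $g(x)=g(m_k)+\int(x-s)_+\,\mu(ds)$. By Tonelli's theorem,

$$Eg(M_Y)=Eg(M_X)+\int\delta(m^s)\,\mu(ds).$$

The integrand is non-negative. For $s\in[m_k,t]$, an interval of $\mu$-measure $g'(t)$, Theorem 1 applies to $m^s$ with $L_t$ in place of $L$. This gives (5). ∎

**Proof of Theorem 3.** Again assume that $X_b=Y_b=0$. Positive constants $c_n,C_n$ depend only on $n$ and may change from line to line.

*Step 1: the deficit as a measure.* Embed the span of the variables $X_i+Y_i$ isometrically in $\mathbb R^n$, and let $z_i$ be the image of $X_i+Y_i$. Thus $z_b=0$ and $|z_i-z_j|\le2\sigma$. Each element of the span is uniquely the sum of an $X$-part and a $Y$-part. Let $Q$ be the quadratic form equal to the variance of the $Y$-part minus that of the $X$-part, extended by zero on the orthogonal complement. Its matrix, also denoted by $Q$, has operator norm at most 1, and $Q(z_i-z_j)=D_{ij}$.

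Put

$$h(x)=\max_i\langle z_i,x\rangle,\qquad\Box=\sum_{k,l}Q_{kl}\partial_k\partial_l,\qquad\nu=\Box h,$$

where derivatives are distributional. By (7), $\nu$ is the limit as $\beta\to\infty$ of the non-negative functions $2\Psi((\langle z_i,x\rangle)_i)$. It is therefore a non-negative Radon measure. If $B_n$ is the unit ball, homogeneity gives $\nu(rB_n)=r^{n-1}\nu(B_n)$ for $r>0$.

The vector $Z^s$ has the law of $(\langle z_i,G_s\rangle)_i$, where $G_s$ is mean-zero Gaussian with covariance $\frac12\mathrm{Id}+(s-\frac12)Q$. For $s\in[1/3,2/3]$ the eigenvalues of this matrix lie in $[1/3,2/3]$. The density $\phi_s$ of $G_s$ satisfies $\partial_s\phi_s=\frac12\Box\phi_s$, so

$$\delta(0)\ge\delta^*(0)=\frac12\int_{1/3}^{2/3}\!\int\phi_s\,d\nu\,ds\ge c_n\nu(B_n). \tag{16}$$

*Step 2: a weight adapted to the points.* Let

$$\varepsilon=\frac{\gamma}{224\,n^2(n+1)^2\sigma}\le\sigma,\qquad K=\operatorname{conv}\{z_i\}+\varepsilon B_n .$$

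Let $p$ be the centroid of $K$, and let

$$F(x)=h(x)+\varepsilon|x|-\langle p,x\rangle$$

be the support function of $K-p$. The diameter of $K$ is at most $4\sigma$. Minkowski's inequality for the centroid, $-(K-p)\subset n(K-p)$, gives $F(-x)\le nF(x)$. Hence

$$F(x)\le4\sigma|x|,\qquad(n+1)F(x)\ge F(x)+F(-x)\ge\max\{2\varepsilon|x|,\,|\langle z_a,x\rangle|\}. \tag{17}$$

Let $\xi$ have density $e^{-F}/J$, where $J=\int e^{-F}dx$, and put

$$W=\nabla F(\xi),\qquad\Lambda=J^{-1}\int e^{-F}d\nu.$$

The law of $W$ is the moment measure of $F$, in the terminology of Cordero-Erausquin and Klartag (2015). By homogeneity, $F(\xi)$ has the gamma law with shape $n$ and is independent of $\xi/F(\xi)$, and $W$ is a function of the latter.

The function $e^{-F}$ is Lipschitz and decays exponentially, while $\nabla F$ is bounded and locally of bounded variation. Integration by parts therefore gives

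$$EW=0,\qquad E[\langle z_a,\xi\rangle W]=z_a,\qquad EQ(W)=J^{-1}\int e^{-F}\,d(\Box F). \tag{18}$$

Here $\Box F=\nu+\varepsilon\Box|x|$. Since $n\ge2$, the distribution $\Box|x|$ is a function, bounded in absolute value by $n/|x|\le4n\sigma/F(x)$. As $E[1/F(\xi)]=1/(n-1)$, we obtain

$$EQ(W)\le\Lambda+8\varepsilon\sigma. \tag{19}$$

*Step 3: a lower bound for $\Lambda$.* Let $\omega_0=n\langle z_a,\xi\rangle/F(\xi)$ and $\omega=\omega_0-E\omega_0$. By (17), $|\omega|\le2n(n+1)$. By (18), the independence noted above, and $EF(\xi)=n$, we have $E[\omega W]=z_a$.

Let $(\omega',W')$ be an independent copy of $(\omega,W)$. Almost surely $W-W'$ is within $2\varepsilon$ of some $z_i-z_j$. Then $Q(W-W')$ is within $2\varepsilon(4\sigma+2\sigma)$ of $D_{ij}$. So (1) implies that

$$\Gamma:=Q(W-W')+12\varepsilon\sigma\ge0.$$

By (18) and (19), $E\Gamma\le2\Lambda+28\varepsilon\sigma$. Expanding $Q(W-W')$ and using $E\omega=0$ gives

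$$E[\omega\omega'\Gamma]=-2Q(z_a)=-2D_{ab}.$$

Consequently

$$\gamma\le2D_{ab}\le4n^2(n+1)^2(2\Lambda+28\varepsilon\sigma)=8n^2(n+1)^2\Lambda+\gamma/2,$$

and so $\Lambda\ge c_n\gamma$.

*Step 4: an upper bound for $\Lambda$.* Let $\rho=\min_{|x|=1}F(x)$. By (17), $\rho\ge2\varepsilon/(n+1)\ge c_n\gamma/\sigma$. Homogeneity of $\nu$ gives

$$\int e^{-F}d\nu\le\int e^{-\rho|x|}d\nu=(n-1)!\,\rho^{1-n}\nu(B_n).$$

The convex set $\{F\le1\}$ contains the ball $(4\sigma)^{-1}B_n$ and a point of norm $1/\rho$. Hence $J\ge c_n\sigma^{1-n}/\rho$, and $\Lambda\le C_n\sigma^{n-1}\rho^{2-n}\nu(B_n)$. Together with (16) and Step 3, this yields

$$\delta(0)\ge c_n\gamma\,\rho^{n-2}\sigma^{1-n}\ge c_n\sigma(\gamma/\sigma^2)^{n-1}.\qquad∎$$

## 3 Sharpness of the Remainders

Both examples fold a small tip of $Y$ back into the convex hull of the other variables. Let $G,G_1,G_2,\dots$ be independent standard Gaussian variables.

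**The exponent in (4).** Given $0<\gamma\le\sigma^2\le L^2$, choose $\eta\in(0,\sigma/2]$ with $4\eta(\sigma-\eta)=\gamma$. Then $\eta\le\gamma/(2\sigma)$. Put $M=L-\sigma/\sqrt{2\pi}\ge L/2$ and

$$Y=\big(0,(\sigma-\eta)G,\sigma G\big),\qquad X=\big(0,(\sigma-\eta)G,(\sigma-2\eta)G\big),\qquad m=(M,M,0).$$

Here $D_{12}=D_{23}=0$, $D_{13}=\gamma$, and $w+M=L$, so the parameters are the prescribed ones. Since $X_3\le\max\{X_1,X_2\}$,

$$\delta(m)=E(\eta G-M)_+\le\frac\eta{\sqrt{2\pi}}e^{-M^2/(2\eta^2)}\le\frac L5\exp\Big(-\frac{L^2\sigma^2}{2\gamma^2}\Big).$$

Thus only the value of $C$ in (4) can be improved.

The same is true for $m=0$, by Vitale's (2000) device of replacing a constant by a Gaussian supremum. In each of $X$ and $Y$, replace each of the first two variables by its $N$ sums with $MG_l/\sqrt{2\log N}$, $1\le l\le N$, and drop $m$. The value of $\gamma$ is unchanged. As $N\to\infty$, the maximum of the added terms tends to $M$ in $L^1$. So the new deficit tends to $\delta(m)$, the diameter $\sigma_N$ tends to $\sigma$, and the expected maximum $w_N$ tends to a limit in $[L/2,L]$. For large $N$ the deficit is therefore at most $w_N\exp(-w_N^2\sigma_N^2/(2\gamma^2))$.

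**The power in (6).** Let $d=n-1$ and $H_i=G_i-d^{-1}\sum_{l\le d}G_l$ for $i\le d$. For $0<\eta\le1$, take

$$Y=(H_1,\dots,H_d,-G,\eta G),\qquad X=(H_1,\dots,H_d,-G,-\eta G).$$

There are $n+1$ indices, so the joint rank is at most $n$. Only the last pair has $D_{ij}\ne0$, and we have $\gamma=4\eta$ and $1\le\sigma\le2$.

Put $H=\max_iH_i\ge0$. The vector $(H_i)$ is standard Gaussian on a space of dimension $d-1$, and $H\le x$ confines it to a simplex of volume proportional to $x^{d-1}$. Hence $P(H\le x)\le C_nx^{d-1}$ for $x>0$. Since $-\eta G\le\max\{H,-G\}$,

$$\delta(0)\le E(\eta G-H)_+=E\int_0^{\eta G_+}P(H\le x)\,dx\le C_n\eta^{n-1}.$$

Letting $\eta\to0$ rules out any smaller power in (6).

## 4 The Integrated Slepian Inequality

Suppose, in addition to the standing assumptions, that $EX_i^2\le EY_i^2$ for all $i$. If these are all equalities, Slepian's (1962) inequality orders the tails of the two suprema. In general the tails need not be ordered (see Fogarty, 2026), but Vitale (2000) showed that their integrals over $[t,\infty)$ are ordered for $t>0$. That comparison also has a remainder.

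Following Vitale, adjoin an index $0$ with $X_0=Y_0=0$. The enlarged processes satisfy (1). Let $\gamma_0$, $\sigma_0$, and $w_0=E(\sup_{i\in I}Y_i)_+<\infty$ be their parameters. Note that $\gamma_0=0$ exactly when $X$ and $Y$ have the same law.

Suppose that $\gamma_0>0$ and $t\ge0$. Apply Theorem 1 with $m_0=t$, with $m_i=0$ for $i\in I$, and with $L=w_0+t$. The result is

$$\int_t^\infty\Big[P\Big(\sup_{i\in I}Y_i>s\Big)-P\Big(\sup_{i\in I}X_i>s\Big)\Big]ds\ \ge\ (w_0+t)\exp\Big(-\frac{C(w_0+t)^2\sigma_0^2}{\gamma_0^2}\Big).$$

In particular, if the integrated tails agree at even one level $t\ge0$, then $X$ and $Y$ have the same law.

## References

Alexander, R. (1985). Lipschitzian mappings and total mean curvature of polyhedral surfaces I. *Trans. Amer. Math. Soc.* **288**, 661–678.

Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. (2020). Learning with differentiable perturbed optimizers. arXiv:2002.08676.

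Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* **268**, 3834–3866.

*Distributional approximation of M-estimators via Gaussian process maximizers.* arXiv:2012.15678.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* **480**, 1–96.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Gorbovickis, I. (2013). Strict Kneser–Poulsen conjecture for large radii. *Geom. Dedicata* **162**; arXiv:1006.0531.

Guédon, O. and Souli, F. (2026). An extension of a theorem of Chevet. arXiv:2607.09311.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Lifshits, M. A. (1995). *Gaussian Random Functions.* Kluwer.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41**, 463–501.

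Sudakov, V. N. (1971). Gaussian random processes and measures of solid angles in Hilbert space. *Soviet Math. Dokl.* **12**, 412–415.

van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128**, 3043–3046.

Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* **109**, 417–424.
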